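# Order-Uniform Convergence Rates of Recursive Least Squares Based Input/Output System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract.** When recursive least squares (RLS) fits an input/output model of fixed, excessive order to noise-free, persistently exciting data, the estimate approaches the equivalent model with the smallest regularization term. The error after $k$ samples is $O(1/k)$. This paper bounds that error simultaneously for all orders at or above the true one, including orders larger than $k$. The system is noise-free and initially at rest, and it may be unstable. Its $m$ inputs are rationally filtered Gaussian white noise of full rank, and the regularization is banded and uniformly conditioned. The largest error over all orders is shown to have root mean square $O(k^{-1/(2m)})$ for $m\ge2$, and $O(\sqrt{(\log k)/k})$ for $m=1$. If the input filter is stable and stably invertible and the initial estimate is nondegenerate, the first rate is attained at every order of at least $k$. An example shows that the second rate is sharp to within a factor $\sqrt{\log k}$.

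## I. Introduction

Recursive least squares (RLS) is a standard way to update a discrete-time input/output model online [2]. The order of the system is seldom known, so the model is often given more lags than it needs. Many coefficient matrices then describe the same system, and the regressor is not persistently exciting.

Lai and Bernstein [1, Theorem 4] determined what RLS does in this case. For a fixed model order $\hat n$ above the true order $n$, they showed that weak persistent excitation of a reduced regressor gives convergence to the equivalent model $\theta^*_{\hat n}$ that minimizes the regularization term. Under persistent excitation, the error is asymptotically proportional to $1/k$. This leaves open how much is lost by choosing $\hat n$ very large. Their argument needs an invertible Gram matrix of dimension greater than $\hat n$, so it gives no information when $\hat n\ge k$.

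Related work also restricts the order. Ghadieh and Broucke [3] treat overparameterized continuous-time models with a fixed order bound. The theory of infinite-order autoregressive models with exogenous inputs allows noise and lets the order grow, but slowly [4], [5]. For example, [6] assumes $\hat n^2\log\hat n=o(k)$. Models with more parameters than samples are studied numerically in [7], in a proportional limit for convolutional models in [8], and under spectral conditions on the covariates in [9]. We know of no earlier convergence rate for RLS that holds over all model orders at once.

The main contribution of this paper is such a rate, together with matching lower bounds. We consider a noise-free system that starts at rest and has $m$ inputs generated from Gaussian white noise by a full-rank rational filter. We assume a banded, uniformly conditioned regularization. The system need not be stable, minimal, or irreducible. Let $V_{\hat n,k}$ denote the usual Lyapunov function of RLS, which dominates the squared coefficient error. Theorem 1 gives the following upper bounds.

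| | fixed order, almost surely | all orders, $m=1$, in mean | all orders, $m\ge2$, in mean |
|---|---|---|---|
| $V_{\hat n,k}$ | $k^{-1}$ | $(\log k)/k$ (sharp) | $k^{-1/m}$ (sharp) |
| squared coefficient error | $k^{-2}$ | $(\log k)/k$ | $k^{-1/m}$ (sharp) |

The entries marked sharp have matching lower bounds when the filter is stable and stably invertible and the initial estimate is nondegenerate. For white input, scalar regularization, and a zero initial estimate, this covers every nonzero system. The exponent thus depends on the number of inputs, but not on the number of outputs, the true order, or the poles. Our assumption on the input is stronger than persistent excitation. Some strengthening is necessary, since Example 1 gives an input that is persistently exciting of every order for which uniform convergence fails.

Section II writes input/output models as power series. Section III bounds the limit models uniformly in their order. Section IV measures the information that a white input gives about a filter of unrestricted length. Section V proves the main theorem and then gives lower bounds that hold for every input.

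## II. Input/Output Modeling

Let $n\ge0$. The true system has input $u_k\in\mathbb R^m$ and output $y_k\in\mathbb R^p$ given, for $k\ge0$, by

$$y_k=-\sum_{i=1}^nF_iy_{k-i}+\sum_{i=0}^nG_iu_{k-i}.\tag{1}$$

It is initially at rest, that is, $u_k=0$ and $y_k=0$ for $k<0$. Let $z$ be the delay variable and define $U=\sum u_kz^k$, $Y=\sum y_kz^k$, $F=I+\sum F_iz^i$, and $G=\sum G_iz^i$. Then $FY=GU$ as formal power series.

We write $|\cdot|$ for the Euclidean or spectral norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ denote the $\ell^2$ norm and inner product of all coefficients of a series. The projection $\Pi_k$ keeps the terms of degree less than $k$. We set $\|f\|_{(r)}=\max_{|z|=r}|f(z)|$, and $\|f\|_\infty$ is the supremum on the unit circle. The mean over $|z|=s$ is $\oint_s$, and $\oint=\oint_1$. The positive constants $c,C$ may change from line to line. They do not depend on $k$ or, unless the order is explicitly fixed, on $\hat n$.

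A model of order $\hat n$, with coefficients $\hat F_i$ and $\hat G_i$, is identified with

$$\theta(z)=\Big[\ \textstyle\sum_{i=1}^{\hat n}\hat F_iz^{i-1}\quad \sum_{i=0}^{\hat n}\hat G_iz^i\ \Big].$$

Let $\mathcal M_{\hat n}$ be the space of real rows of this form, and let $\mathcal M_\infty$ be the space of all square-summable rows. We also write $\theta\in\mathcal M_{\hat n}$ for a matrix with such rows. The model's prediction of $y_k$ is the coefficient of $z^k$ in $\theta Z$, where $Z=\begin{bmatrix}-zY\\U\end{bmatrix}$. The coefficients of (1) form a model $\theta_{\rm true}$ with $Y=\theta_{\rm true}Z$.

A right coprime factorization and its Bézout identity [10, Ch. 6] provide polynomial matrices $\Gamma$, $A$, and $\Gamma^+$ with

$$\begin{bmatrix}-zF^{-1}G\\I\end{bmatrix}=\Gamma A^{-1},\qquad\Gamma^+\Gamma=I_m.$$

The matrix $\Gamma(0)=\begin{bmatrix}0\\A(0)\end{bmatrix}$ has full column rank. Hence $A(0)$ is nonsingular and $Z=\Gamma A^{-1}U$.

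**Definition 1.** A model $\theta$ is **equivalent** to (1) if it has the same transfer function, that is, if $(\theta-\theta_{\rm true})\Gamma=0$.

Equivalence in [1] requires zero residual along every trajectory of (1), which implies Definition 1. Conversely, suppose that the excitation hypothesis of [1] holds for our data. The observed regressors then span those of all trajectories, so the two notions agree. The limit model defined next is therefore that of [1] whenever the theorem of [1] applies.

## III. Equivalent Models with Minimal Regularization

To compare different orders, we take their regularization terms from a single family. Let $R$ be a real symmetric infinite matrix acting on the coefficients of rows, with $cI\preceq R\preceq CI$. Assume that $R$ is *banded*: its entries linking the coefficients of $z^i$ and $z^j$ vanish when $|i-j|$ exceeds a fixed number. Write $\|\theta\|_R^2=\langle\theta R,\theta\rangle$, and let $\theta_0$ be a model of finite order.

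At order $\hat n$, the initial estimate $\theta_{\hat n,0}$ is the truncation of $\theta_0$. The regularization matrix $P_{\hat n,0}^{-1}$ is the corresponding principal submatrix of $R$. For any single finite order, this allows every initial estimate and every positive-definite $P_{\hat n,0}$.

For $n\le\hat n\le\infty$, let $\theta^*_{\hat n}\in\mathcal M_{\hat n}$ be the equivalent model that minimizes $\|\theta-\theta_{\hat n,0}\|_R$, and define

$$\xi_{\hat n}=(\theta_{\hat n,0}-\theta^*_{\hat n})R.$$

Optimality implies that each row $\xi$ of $\xi_{\hat n}$ satisfies

$$\langle\xi,\delta\rangle=0\quad\text{for all }\delta\in\mathcal M_{\hat n}\text{ with }\delta\Gamma=0.\tag{2}$$

Proposition 1 is a quantitative form of (2) whose constants do not depend on the order. Its first part is an analogue of the decay of inverses of banded matrices [11].

**Proposition 1.** There exists $r_1\in(0,1)$ such that the following hold for $n\le\hat n\le\infty$.

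(a) The coefficient of $z^j$ in $\xi_{\hat n}$ has norm at most $Cr_1^j$.

(b) Fix $r\in(r_1,1)$. Every row $\xi$ of $\xi_{\hat n}$ and every $\delta\in\mathcal M_{\hat n}$ satisfy $|\langle\xi,\delta\rangle|\le C\|\delta\Gamma\|_{(r)}$.

(c) $\theta^*_{\hat n}\to\theta^*_\infty$ and $\xi_{\hat n}\to\xi_\infty$ as $\hat n\to\infty$.

*Proof.* We argue one row at a time. Let $\Lambda=I-\Gamma\Gamma^+$, so that $\Lambda\Gamma=0$. Let $d$ exceed $n$, the order of $\theta_0$, the bandwidth of $R$, and $\deg\Gamma+\deg\Gamma^+$. For the finitely many orders below $4d$, (a) is trivial, and (b) follows from (2) by finite dimensionality. Assume $\hat n\ge4d$.

(a) Put $\eta=\theta^*_{\hat n}-\theta_0$ and $\kappa=\theta^*_{\hat n}-\theta_{\rm true}$. Then $\|\eta\|\le C$ and $\kappa\Gamma=0$, and $\eta$ and $\kappa$ agree in degrees $d$ and higher. For $2d\le j\le\hat n-d$, define

$$\eta^+=\eta-\Pi_j\eta,\qquad e_j=\|(\Pi_j-\Pi_{j-d})\eta\|,\qquad\nu=(\Pi_j\kappa)\Gamma\Gamma^+=-\eta^+\Gamma\Gamma^+.$$

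The second expression for $\nu$ shows that it is divisible by $z^j$. The first then gives $\|\nu\|\le Ce_j$.

The row $\eta^++\nu=\kappa-(\Pi_j\kappa)\Lambda$ lies in $\mathcal M_{\hat n}$ and is annihilated by $\Gamma$. By (2) and bandedness,

$$0=\langle\eta R,\eta^++\nu\rangle\ge c\|\eta^+\|^2-Ce_j(\|\eta^+\|+e_j).$$

Thus the tails $t_j=\|\eta-\Pi_j\eta\|^2$ satisfy $t_j\le Ce_j^2=C(t_{j-d}-t_j)$, that is, $t_j\le\frac C{C+1}t_{j-d}$. They are nonincreasing and vanish for $j>\hat n$, so they decay geometrically, uniformly in $\hat n$. Since $\xi=-\eta R$ and $R$ is banded, (a) follows.

(b) Let $f=\delta\Gamma$ and $M=\|f\|_{(r)}$. By (2) and (a), it suffices to find $\delta'\in\mathcal M_{\hat n}$ with $\delta'\Gamma=f$ whose $i$th coefficient has norm at most $CMr^{-i}$. If $\hat n=\infty$, take $\delta'=f\Gamma^+$ and use Cauchy's estimates.

If $\hat n$ is finite, put $j=\hat n-d$ and $\delta_1=\delta-(\Pi_j\delta)\Lambda\in\mathcal M_{\hat n}$. Then $\delta_1\Gamma=f$, and $\Pi_j\delta_1=\Pi_j(f\Gamma^+)$ obeys the required bound. The remainder $\delta_1-\Pi_j\delta_1$ lies in $z^j\mathcal M_d$. Its product with $\Gamma$ is $f-(\Pi_j\delta_1)\Gamma$, which has norm at most $CMr^{-\hat n}$. Multiplication by $\Gamma$ on the fixed finite-dimensional space $\mathcal M_d$ has a bounded right inverse on its range. We may therefore replace the remainder by an element of $z^j\mathcal M_d$ with the same product and with norm at most $CMr^{-\hat n}$. This gives $\delta'$.

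(c) The row $\theta^*_{\hat n}-\theta_{\rm true}$ is the $R$-orthogonal projection of $\theta_0-\theta_{\rm true}$ onto $\{\kappa\in\mathcal M_{\hat n}:\kappa\Gamma=0\}$. These spaces increase with $\hat n$. Their union is dense in the space for $\hat n=\infty$, because $(\Pi_j\kappa)\Lambda\to\kappa$ whenever $\kappa\Gamma=0$. ∎

## IV. Information Supplied by a White Input

This section uses complex coefficients and the Hardy space $H^2$ of the unit disk. For a finite Blaschke product $b$, let $\Pi_b$ be the orthogonal projection onto $K_b=H^2\ominus bH^2$. Thus $\Pi_{z^k}=\Pi_k$. We use the standard fact that, for a polynomial $v$, the operator $h\mapsto\Pi_b(vh)$ on $K_b$ has eigenvalues $v(\lambda)$, where $\lambda$ runs through the zeros of $b$ with multiplicity [12].

Let $W=\sum_{j<k}w_jz^j$ with $w_j\in\mathbb R^m$, and let $\rho>0$ and $|\zeta|<1$. For rows $f\in(H^2)^{1\times m}$, define

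$$T_bf=\Pi_b(fW),\qquad Q_b(f)=\rho\|f\|^2+\|T_bf\|^2,\qquad D_b=\det(I+T_bT_b^*/\rho).$$

Define the Hermitian $m\times m$ matrix $\Sigma_b=\Sigma_b(\zeta)$ by

$$x\Sigma_bx^*=\frac1{1-|\zeta|^2}\min\{Q_b(f):f(\zeta)=x\}.\tag{3}$$

Then $\Sigma_b\succeq\rho I$, and $\Sigma_b\preceq\Sigma_{b'}$ when $b$ divides $b'$. Let $\beta=(z-\zeta)/(1-\bar\zeta z)$, and let $\pi_\zeta$ be the Poisson kernel at $\zeta$.

Lemma 1 gives two deterministic properties of (3). The first uses the classical extremal argument behind Beurling's theorem [12]. For $m=1$ and $b=z^k$, the matrix $I+T_bT_b^*$ also arises in the inversion of the nonlinear Fourier transform [13].

**Lemma 1.** (a) If $f$ attains the minimum in (3) and $g=T_bf$, then $\rho|f|^2+|g|^2=Q_b(f)\pi_\zeta$ almost everywhere on the unit circle.

(b) $\det(\Sigma_{b\beta}/\rho)=D_{b\beta}/D_b\le1+\rho^{-1}\oint|W|^2\pi_\zeta$.

*Proof.* (a) The pair $(f,g)$ minimizes $\rho\|f\|^2+\|g\|^2$ subject to $fW-g\in bH^2$ and $f(\zeta)=x$. It is therefore orthogonal, in this weighted norm, to $(z-\zeta)z^j(f,g)$ for every $j\ge0$. With $h=\rho|f|^2+|g|^2$, this says that $\oint z^jh=\zeta^j\oint h$. Since $h$ is real, $h=\pi_\zeta\oint h$.

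(b) Let $e=\sqrt{1-|\zeta|^2}/(1-\bar\zeta z)$, so that $H^2=\mathbb Ce\oplus\beta H^2$. The operator $I+T_{b\beta}^*T_{b\beta}/\rho$ is a finite-rank perturbation of the identity with determinant $D_{b\beta}$. Since $Q_{b\beta}(\beta f)=Q_b(f)$, its block on $(\beta H^2)^{1\times m}$ has determinant $D_b$. By (3), the Schur complement of that block is $\Sigma_{b\beta}/\rho$. This proves the equality.

Next, $K_{b\beta}=K_b\oplus\mathbb Cbe$ and $T_b=\Pi_bT_{b\beta}$. Fischer's determinant inequality gives $D_{b\beta}\le D_b(1+\|T_{b\beta}^*(be)\|^2/\rho)$. Finally, $\|T_{b\beta}^*(be)\|^2\le\oint|W|^2|e|^2$ and $|e|^2=\pi_\zeta$. ∎

For the rest of this section, $k\ge2$ and the $w_j$ are independent $\mathcal N(0,I_m)$ vectors. We fix $r\in(0,1)$, assume $|\zeta|\le r$, and abbreviate $\Sigma=\Sigma_{z^k}$. Constants may depend on $m$ and $r$, but not on $\zeta$ or $\rho$. Since $\Sigma\preceq\Sigma_{z^k\beta}$, Lemma 1(b) and Jensen's inequality give

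$$\mathbb E\log\det(\Sigma/\rho)\le\log(1+mk/\rho).\tag{4}$$

Lemma 2 shows that the eigenvalues of $\Sigma$ all have the same order of magnitude. Together with (4), this is the source of the exponent $1/m$.

**Lemma 2.** Let $\rho\ge1$ and $\mu=m^{-1}\mathbb E\log\det\Sigma$. For every $q>0$,

$$\mathbb E\exp\big(q\,|\log\Sigma-\mu I|\big)\le C_q.$$

*Proof.* Let primes refer to a second polynomial $W'$, and let $f$ attain (3) for $W$. Lemma 1(a) gives $\|f\|_\infty^2\le CQ_{z^k}(f)$. Hence

$$Q'_{z^k}(f)^{1/2}\le Q_{z^k}(f)^{1/2}+\|f\|_\infty\|W-W'\|\le e^{C\|W-W'\|}Q_{z^k}(f)^{1/2}.$$

Thus $\Sigma'\preceq e^{2C\|W-W'\|}\Sigma$, and the same holds with $W$ and $W'$ exchanged. The logarithm is operator monotone [14], so $|\log\Sigma-\log\Sigma'|\le2C\|W-W'\|$.

An $L$-Lipschitz real function $\varphi$ of a standard Gaussian vector satisfies $\mathbb Ee^{q(\varphi-\mathbb E\varphi)}\le e^{q^2L^2/2}$ for all real $q$ [15, Ch. 5]. Applying this to the real and imaginary parts of the entries of $\log\Sigma$ proves the claim with $\mathbb E\log\Sigma$ in place of $\mu I$.

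For a real orthogonal matrix $O$, replacing $W$ by $OW$ preserves the distribution of $W$ and replaces $\Sigma$ by $O\Sigma O^{\rm T}$. So $\mathbb E\log\Sigma$ commutes with every such $O$ and is a multiple of $I$. Taking the trace identifies it as $\mu I$. ∎

Lemma 3 shows that (4) is tight when there are at least two inputs. The proof uses the second input to compensate for the zeros of the first. The functions $\sigma(s)$ and $N(s)$ below are those of Lemma A.1.

**Lemma 3.** If $m\ge2$ and $\rho\ge1$, then $\mathbb E\log\det(\Sigma/\rho)\ge\log(k/\rho)-C$.

*Proof.* We first replace $z^k$ by $b=\beta^l$, where $l=\lceil\epsilon k\rceil$ and $\epsilon\in(0,1)$ depends only on $r$. On the circle of radius $r'=(1+r)/2$, we have $|\beta|\ge(1-r)/4$. Integrating over this circle shows that the negative Fourier coefficients of $z^k\beta^{-l}$ have absolute sum at most $C(r')^k(4/(1-r))^l$. For small $\epsilon$, this is at most $C\gamma^k$ with $\gamma<1$. Consequently $\|\Pi_b(z^kh)\|\le C\gamma^k\|h\|$ for $h\in H^2$.

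Write $fW=\Pi_k(fW)+z^kh$, where $\|h\|\le\|W\|_\infty\|f\|$. We obtain

$$Q_b\le2\big(1+C\gamma^{2k}\|W\|_\infty^2\big)Q_{z^k}.$$

By Lemma A.1(a), $\mathbb E\log\det\Sigma\ge\mathbb E\log\det\Sigma_b-C$. Lemma 1(b) and the monotonicity of $\Sigma_{\beta^j}$ in $j$ give

$$\log\det(\Sigma_b/\rho)\ge l^{-1}\log D_b\ge\log(k/\rho)+l^{-1}\log\det(T_bT_b^*/k).$$

It remains to prove that

$$\mathbb E\log\det(T_bT_b^*/k)\ge-Ck.\tag{5}$$

Let $v_1,v_2$ be the first two entries of $W/\sqrt k$. Factor $v_1=Bv_{\rm o}$, where $B$ is the Blaschke product of the zeros $z_j$ of $v_1$ in the open disk and $v_{\rm o}$ is an outer polynomial. Define $X_1h=\Pi_b(v_{\rm o}h)$ on $K_b$ and $X_2h=\Pi_B(v_2h)$ on $K_B$. Then

$$\det X_1=v_{\rm o}(\zeta)^l,\qquad\det X_2=\prod_jv_2(z_j),$$

so both operators are almost surely invertible. For $h\in K_b$, set

$$f_2=X_2^{-1}\Pi_Bh,\qquad f_1=X_1^{-1}\Pi_b\Big(\frac{h-v_2f_2}{B}\Big).$$

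The quotient lies in $H^2$ by the choice of $f_2$, and $\Pi_b(v_1f_1+v_2f_2)=h$. Thus $S:h\mapsto(f_1,f_2)$, extended by zero in the other entries, is a right inverse of $T_b/\sqrt k$. It follows that $(T_bT_b^*/k)^{-1}\preceq S^*S$.

For an operator $X$ between finite-dimensional spaces, with singular values $s_i(X)$, define

$$\Delta(X)=\sum_i\log^+s_i(X)=\max_{j\ge0}\log|\wedge^jX|.$$

Then $\Delta(XX')\le\Delta(X)+\Delta(X')$ and $\Delta(X)\le\|X\|_{\rm HS}^2$, where HS denotes the Hilbert–Schmidt norm. For invertible $X$, we also have $\Delta(X^{-1})=\Delta(X)-\log|\det X|$.

The map $S$ is the composition, in order, of the following four maps into $K_b\oplus K_B$:

$$h\mapsto(h,\Pi_Bh),\qquad I\oplus X_2^{-1},\qquad(h,f)\mapsto\big(\Pi_b\bar B(I-\Pi_B)(h-v_2f),\,f\big),\qquad X_1^{-1}\oplus I.$$

Let $X_3:K_B\to H^2$ be multiplication by $v_2$, so that $\|X_2\|_{\rm HS}\le\|X_3\|_{\rm HS}$. Since $l\le k$ and $\deg B<k$,

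$$\tfrac12\log\det S^*S\le\Delta(S)\le C\big(k+\|X_1\|_{\rm HS}^2+\|X_3\|_{\rm HS}^2\big)-\log|\det X_1|-\log|\det X_2|.\tag{6}$$

On the unit circle, $|v_{\rm o}|=|v_1|$ and $\mathbb E|v_i|^2=1$. Also, $v_2$ is independent of $B$. Hence both squared Hilbert–Schmidt norms have expectation at most $k$. By Lemma A.1(a),

$$\mathbb E\log|\det X_1|=l\oint\pi_\zeta\,\mathbb E\log|v_1|\ge-Ck.$$

Conditioning on $v_1$ and applying Lemma A.1(a) and (b) gives

$$\mathbb E\log|\det X_2|\ge-Ck-\tfrac12\,\mathbb E\sum_j\log^+\big(k(1-|z_j|)\big)=-Ck-\tfrac12\int_{1/k}^1\mathbb EN(1-x)\,\frac{dx}x\ge-Ck.$$

Taking expectations in (6) proves (5). ∎

With one input, nothing compensates for the zeros of $W$. Lemma 4 shows that this costs exactly a factor $\log k$. It applies Jensen-type formulas in the manner usual for random power series [16].

**Lemma 4.** Let $m=1$.

(a) If $\rho=1$, then $\mathbb E\log\Sigma\ge\log(k/\log k)-C$.

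(b) If $1\le t\le(1-r)k/2$ and $0<\rho\le e^{-5t}\sqrt k$, then $\mathbb E\big(\log\Sigma-\log(k/t)\big)^+\le C$.

*Proof.* For $s\ge(1+r)/2$, let $\pi$ be the Poisson kernel at $\zeta$ of the disk $|z|<s$. Then $\pi\le C$.

(a) Since $\Sigma\ge1$, we may assume that $k$ is large. Let $s=1-(\log k)/k$, so that $s^k\le1/k$. Let $f$ attain (3) with $x=1$. Splitting $fW$ at degree $k$ gives

$$\oint_s|fW|^2\le\Sigma\,(1+\|W\|_\infty/k)^2.$$

By subharmonicity of $\log|f|$ and concavity of the logarithm,

$$0=\log|f(\zeta)|^2\le\log\Big(C\oint_s|fW|^2\Big)-\oint_s\pi\log|W|^2.$$

Take expectations, and use Lemma A.1(a) and $\sigma(s)^2\ge ck/\log k$.

(b) Let $s=1-t/k$, so that $s^{-k}\le e^{2t}$ and $ck/t\le\sigma(s)^2\le Ck/t$. Define $M=(\oint_s|W|^{-4/3})^{3/4}$. By Lemma A.1(c), $\mathbb E(\sigma(s)M)^{4/3}\le C$. In particular, $W$ almost surely has no zero on $|z|=s$.

Let $B$ be the Blaschke product of the zeros of $W$ in $|z|<s$. Then $h=B/W=\sum h_jz^j$ is analytic and nonzero on $|z|\le s$. The Hausdorff–Young inequality gives $\sum|h_js^j|^4\le M^4$. Define

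$$f=\Pi_kh+z^k\sum_{j\ge k}h_j\zeta^{j-k}.$$

Then $f(\zeta)=h(\zeta)$, $\Pi_k(fW)=\Pi_kB$, and $\|f\|\le Cs^{-k}k^{1/4}M$. The assumption on $\rho$ yields $\rho\|f\|^2\le Ce^{-t}kM^2\le C\sigma(s)^2M^2$. Testing (3) with $f/h(\zeta)$ therefore gives

$$\Sigma\le C\big(1+\sigma(s)^2M^2\big)|h(\zeta)|^{-2}.$$

Since $\log|B|\le0$ and $\oint_s\log|B|=N(s)\log s$,

$$-\log|h(\zeta)|=\oint_s\pi\log|W/B|\le\log\sigma(s)+C\oint_s\Big|\log\frac{|W|}{\sigma(s)}\Big|+CN(s)\log\frac1s.$$

The last two terms have bounded expectation by Lemma A.1(a) and (b). So does $\log(1+\sigma(s)^2M^2)$, and (b) follows. ∎

Proposition 2 collects these estimates. Define

$$\omega_k(\rho)=\rho^{-1+1/m}k^{-1/m}\quad(m\ge2),\qquad\omega_k(1)=\frac{\log k}k\quad(m=1),$$

and write $\omega_k=\omega_k(1)$.

**Proposition 2.** Suppose that $m\ge2$ and $1\le\rho\le k$, or that $m=1$ and $\rho=1$. For every $q\ge1$ and $|\zeta|\le r$,

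$$\mathbb E|\omega_k(\rho)\Sigma|^q+\mathbb E|(\omega_k(\rho)\Sigma)^{-1}|^q\le C_q.\tag{7}$$

Moreover, there are random variables $X_{k,\rho}$ with $\mathbb EX_{k,\rho}^q\le C_q$ for every $q\ge1$ such that, for all $f\in(H^2)^{1\times m}$,

$$\|f\|_{(r)}^2\le\omega_k(\rho)X_{k,\rho}\,Q_{z^k}(f).\tag{8}$$

*Proof.* We claim that $|\mu+\log\omega_k(\rho)|\le C$. For $m\ge2$, this follows from (4) and Lemma 3. For $m=1$ and large $k$, it follows from Lemma 4 with $t=(\log k)/10$. For bounded $k$, it follows from (4) and $\Sigma\ge1$. Lemma 2 now gives (7).

By (3), $|f(\zeta)|^2\le C|\Sigma(\zeta)^{-1}|\,Q_{z^k}(f)$. For $r'=(1+r)/2$, Cauchy's formula gives $\|f\|_{(r)}^2\le C\oint_{r'}|f|^2$. Thus (8) holds with

$$X_{k,\rho}=C\oint_{r'}|(\omega_k(\rho)\Sigma(\cdot))^{-1}|.$$

Its moments are bounded by (7), applied with radius $r'$. ∎

## V. Online Identification using Recursive Least Squares

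After $k$ samples, the RLS estimate $\theta_{\hat n,k}$ is the minimizer over $\mathcal M_{\hat n}$ of

$$J(\theta)=\|\Pi_k(Y-\theta Z)\|^2+\|\theta-\theta_{\hat n,0}\|_R^2.$$

For finite $\hat n$, this is the estimate computed by the recursion in [1, Proposition 3]. Define

$$\tilde\theta_{\hat n,k}=\theta_{\hat n,k}-\theta^*_{\hat n},\qquad V_{\hat n,k}=\|\tilde\theta_{\hat n,k}\|_R^2+\|\Pi_k(\tilde\theta_{\hat n,k}Z)\|^2.$$

In terms of the RLS covariance $P_{\hat n,k}$, this is the usual Lyapunov function $\operatorname{tr}(\tilde\theta_{\hat n,k}P_{\hat n,k}^{-1}\tilde\theta_{\hat n,k}^{\rm T})$. Note that $\|\tilde\theta_{\hat n,k}\|^2\le CV_{\hat n,k}$.

For $\rho\ge1$, define

$$\begin{aligned}V_{\hat n,k}(\rho)&=\max_{\delta\in\mathcal M_{\hat n}}\Big[2\langle\xi_{\hat n},\delta\rangle-\rho\|\delta\|_R^2-\|\Pi_k(\delta Z)\|^2\Big]\\&=\sum_{\text{rows }\xi\text{ of }\xi_{\hat n}}\ \sup_{\delta\ne0}\frac{|\langle\xi,\delta\rangle|^2}{\rho\|\delta\|_R^2+\|\Pi_k(\delta Z)\|^2}.\end{aligned}\tag{9}$$

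In the second line, $\delta$ is a single row. The supremum is unchanged if complex rows are allowed, because the data are real.

For $\rho=1$, the bracket in (9) equals $J(\theta^*_{\hat n})-J(\theta^*_{\hat n}+\delta)$ and is maximized at $\delta=\tilde\theta_{\hat n,k}$. Hence

$$V_{\hat n,k}=V_{\hat n,k}(1)=\langle\xi_{\hat n},\tilde\theta_{\hat n,k}\rangle,$$

and $V_{\hat n,k}$ is nonincreasing in $k$. Using the same $\delta$ for a general $\rho$ gives

$$(\rho-1)\|\tilde\theta_{\hat n,k}\|_R^2\ge V_{\hat n,k}-V_{\hat n,k}(\rho).\tag{10}$$

### A. Convergence Uniformly in the Model Order

We consider inputs of the form

$$U=\Psi(z)\sum_{j\ge0}w_jz^j,\tag{11}$$

where the $w_j$ are independent $\mathcal N(0,I_m)$ vectors. Here $\Psi$ is a real rational $m\times m$ matrix with no pole at $0$ and with $\det\Psi\not\equiv0$. This includes white and colored noise. It also includes any well-posed, finite-order linear time-invariant feedback that starts at rest and has additive white Gaussian dither of full rank.

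Theorem 1 is the main result. Part (i) extends the $O(1/k)$ bound of [1], for these inputs, to every system (1). Parts (ii) and (iii) give the rate over all orders.

**Theorem 1.** Let the system (1), initially at rest, be driven by (11), and let $R$ and $\theta_0$ be as in Section III. Let $\omega_k=k^{-1/m}$ if $m\ge2$, and $\omega_k=(\log k)/k$ if $m=1$.

(i) For each fixed finite $\hat n\ge n$, almost surely $\|\tilde\theta_{\hat n,k}\|=O(1/k)$ and $V_{\hat n,k}=O(1/k)$.

(ii) For every $q\ge1$ and $k\ge2$,

$$\mathbb E\sup_{n\le\hat n\le\infty}\big(\|\tilde\theta_{\hat n,k}\|^2+V_{\hat n,k}\big)^q\le C_q\,\omega_k^q.$$

Moreover, for every $\epsilon>0$, almost surely $\sup_{\hat n}(\|\tilde\theta_{\hat n,k}\|^2+V_{\hat n,k})=O(\omega_k\log^\epsilon k)$.

(iii) Suppose also that $\Psi$ and $\Psi^{-1}$ have no poles in $|z|\le1$, and that the last $m$ columns of $\xi_\infty$ are not all zero. For every $\epsilon>0$, there exists $c>0$ such that, for each sufficiently large $k$, with probability at least $1-\epsilon$,

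$$\inf_{\hat n\ge k}V_{\hat n,k}\ge c\,\omega_k\qquad\text{and, if }m\ge2,\qquad\inf_{\hat n\ge k}\|\tilde\theta_{\hat n,k}\|^2\ge c\,k^{-1/m}.$$

*Proof.* Write $A^{-1}\Psi=\Xi/\alpha$, where $\Xi$ is a polynomial matrix and $\alpha$ is a scalar polynomial. Choose $r\in(r_1,1)$ such that $\det\Xi$ has no zero on $|z|=r$. For a row $\delta\in\mathcal M_{\hat n}$, put $f=\delta\Gamma\Xi$. Then $\alpha\,\delta Z=f\sum_jw_jz^j$. Together with Proposition 1(b), this gives, for every row $\xi$ of $\xi_{\hat n}$,

$$\|f\|\le C\|\delta\|,\qquad\|\Pi_k(fW)\|\le C\|\Pi_k(\delta Z)\|,\qquad|\langle\xi,\delta\rangle|\le C\|f\|_{(r)}.\tag{12}$$

(i) For fixed $\hat n$, the degree of $f$ is bounded. By the strong law of large numbers, almost surely, for all large $k$, every such $f$ satisfies $\|\Pi_k(fW)\|^2\ge k\|f\|^2/2$. Apply (12) to the rows of $\tilde\theta_{\hat n,k}$, and let $f=\tilde\theta_{\hat n,k}\Gamma\Xi$. Then

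$$ck\|f\|^2\le V_{\hat n,k}=\langle\xi_{\hat n},\tilde\theta_{\hat n,k}\rangle\le C\|f\|.$$

So $\|f\|$ and $V_{\hat n,k}$ are $O(1/k)$. By (2) and the optimality condition in (9), each row of $\tilde\theta_{\hat n,k}$ is $R$-orthogonal to the kernel of $\delta\mapsto\delta\Gamma\Xi$ in $\mathcal M_{\hat n}$. Finite dimensionality then gives $\|\tilde\theta_{\hat n,k}\|\le C\|f\|$.

(ii) Combining (8), (9), and (12) gives, for every $\rho$ allowed in Proposition 2,

$$\sup_{\hat n}V_{\hat n,k}(\rho)\le C\omega_k(\rho)X_{k,\rho}.\tag{13}$$

Taking $\rho=1$ proves the moment bound. Markov's inequality with a large $q$ gives $\mathbb P(X_{2^j,1}>j^\epsilon)\le Cj^{-2}$. The almost sure bound follows from the Borel–Cantelli lemma and the monotonicity of $V_{\hat n,k}$ in $k$.

(iii) Choose a row of $\xi_\infty$ whose last $m$ entries are not all zero. Let $\chi_{\hat n}$ denote the last $m$ entries of the corresponding row of $\xi_{\hat n}$. Fix $r'\in(r,1)$. For rows $f$ analytic in $|z|<r'$, define

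$$\ell(f)=\langle f\Psi^{-1},\chi_\infty\rangle,\qquad\ell_{\hat n,k}(f)=\langle\Pi_k(f\Psi^{-1}),\chi_{\hat n}\rangle,$$

where the pairing is the sum over Taylor coefficients. Then $\ell\ne0$. Proposition 1(a) and (c), Cauchy's estimates, and dominated convergence give

$$|\ell(f)|\le C\|f\|_{(r)},\qquad\sup_{\hat n\ge k}|\ell_{\hat n,k}(f)-\ell(f)|\le\epsilon_k\|f\|_{(r)},\tag{14}$$

where $\epsilon_k\to0$ is deterministic.

For $f\in(H^2)^{1\times m}$ and $\hat n\ge k$, test (9) with $\delta=[\,0\ \ \Pi_k(f\Psi^{-1})\,]$. This row satisfies $\Pi_k(\delta Z)=\Pi_k(fW)$ and $\|\delta\|\le C\|f\|$. Hence, taking $\rho=1$ in $Q_{z^k}$,

$$V_{\hat n,k}\ge c\,|\ell_{\hat n,k}(f)|^2/Q_{z^k}(f).\tag{15}$$

Let $\zeta$ be the point that Lemma A.2 associates with $\ell$. Let $a$ be the $m\times m$ matrix whose rows attain (3), with $a(\zeta)=I$. Apply Proposition 2 with radius $r'$, together with Markov's inequality. This gives $M$, independent of $k$, such that with probability at least $1-\epsilon/2$,

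$$|a(z)|\le M\ \text{ on }|z|\le r',\qquad Q_{z^k}(f)\le M/\omega_k\ \text{ for each row }f\text{ of }a.$$

On this event, Lemma A.2 provides a row $f$ of $a$ and an integer $j\ge0$ with $|\ell(z^jf)|\ge c$. Also, $Q_{z^k}(z^jf)\le Q_{z^k}(f)$. Thus (14) and (15) give $\inf_{\hat n\ge k}V_{\hat n,k}\ge c_1\omega_k$ for all large $k$, with $c_1>0$.

Finally, let $m\ge2$. By (13), for each $\rho\le k$, with probability at least $1-\epsilon/2$,

$$\sup_{\hat n}V_{\hat n,k}(\rho)\le C\epsilon^{-1}\rho^{-1+1/m}k^{-1/m}.$$

Fix $\rho>1$ so large that the right side is at most $c_1k^{-1/m}/2$. The remaining claim follows from (10). ∎

The condition on $\xi_\infty$ in (iii) is mild. Suppose that $R$ is a multiple of the identity and $\theta_0=0$. The condition then says that the input polynomial or series $\hat G$ of $\theta^*_\infty$ is nonzero. Since $\theta^*_\infty$ is equivalent to (1), this holds whenever $G\ne0$.

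Because the supremum in (ii) is inside the expectation, the order may be chosen after the data have been seen. Corollary 1 follows from (ii) and Proposition 1(c).

**Corollary 1.** Under the assumptions of Theorem 1(ii), almost surely, every sequence of orders $\hat n_k\to\infty$ satisfies $\theta_{\hat n_k,k}\to\theta^*_\infty$. No upper bound on the growth of $\hat n_k$ is needed.

### B. Lower Bounds for a Static System

We now ask whether another input could give faster uniform convergence. Let $p=m$ and consider

$$y_k=u_k,\qquad\theta_0=0,\qquad R=2I.\tag{16}$$

Then $\theta^*_{\hat n}=[\,0\ \ I\,]$. Let $k\ge1$ and $\hat n\ge k$, and use Section IV with $W=\Pi_kU$, $\zeta=0$, and $\rho=1$. Write $\Sigma_k=\Sigma_{z^k}$. Let $a_k$ be the matrix whose rows attain (3), with $a_k(0)=I$. It is a real polynomial of degree less than $k$.

The residual of $\theta=[\,\theta_F\ \ \theta_G\,]$ is $fU$, where $f=I-\theta_G+z\theta_F$. For a given $f$, the cost is smallest when each coefficient of $f$ of positive degree is shared equally between $z\theta_F$ and $-\theta_G$. The cost then equals

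$$\|f\|^2+\|\Pi_k(fU)\|^2+2\|I-f(0)\|^2-\|f(0)\|^2.$$

Its minimizer is $f=2(\Sigma_k+I)^{-1}a_k$. Since $\Sigma_k\succeq I$, it follows that

$$V_{\hat n,k}=4\operatorname{tr}(\Sigma_k+I)^{-1},\qquad\|\tilde\theta_{\hat n,k}\|^2=\tfrac12\big(\|f\|^2+\|f(0)\|^2\big)\ge\tfrac12\|\Sigma_k^{-1}a_k\|^2.\tag{17}$$

**Example 1.** Let $m=1$ and $u_k=\sum_{j\ge1}2^{-j}\cos(k/j)$ for $k\ge0$. This input has infinitely many spectral lines, so it is persistently exciting of every order. The theorem of [1] therefore gives $\tilde\theta_{\hat n,k}=O(1/k)$ for each fixed $\hat n$.

However, $U(0)=1$ and $\operatorname{Re}U\ge1/2$ in the unit disk. Testing (3) with $1/U$ gives $\Sigma_k\le5$. By (17), $\|\tilde\theta_{\hat n,k}\|\ge1/3$ whenever $\hat n\ge k$, so the convergence is not uniform. ◇

For $m\ge2$, Proposition 3(a) shows that no input of bounded mean power improves the rate of $V_{\hat n,k}$ for (16). It also shows that no such input restores a uniform $1/k$ rate for the coefficients. Part (b) shows that, for $m=1$, the mean-square coefficient bound in Theorem 1(ii) can be improved by at most a factor $\log k$.

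**Proposition 3.** Consider (16).

(a) For an arbitrary input, let $\mathcal E_k=1+\sum_{i<k}|u_i|^2$. For $\hat n\ge k\ge1$,

$$V_{\hat n,k}\ge2m\,\mathcal E_k^{-1/m},\qquad\|\tilde\theta_{\hat n,k}\|\ge2^{-1/2}\,\mathcal E_k^{-1/(2m-1)}.$$

(b) If $m=1$ and the input is standard Gaussian white noise, then $\limsup_{k\to\infty}k\,\mathbb E\|\tilde\theta_{k,k}\|^2>0$.

*Proof.* (a) Lemma 1(b) gives $\det\Sigma_k\le\mathcal E_k$. The first bound follows from (17) and the arithmetic–geometric mean inequality.

Let $\lambda_1\le\dots\le\lambda_m$ be the eigenvalues of $\Sigma_k$, with orthonormal row eigenvectors $x_i$. Put $f_i=\lambda_i^{-1/2}x_ia_k$ and $g_i=\Pi_k(f_iU)$, so that $\|f_i\|^2+\|g_i\|^2=1$. Let

$$e^2=\|\Sigma_k^{-1}a_k\|^2=\sum_i\|f_i\|^2/\lambda_i.$$

The constant coefficient of $\Sigma_k^{-1}a_k$ shows that $\lambda_1\ge1/e$.

Suppose $m\ge2$. Lemma 1(a) gives $|c_1g_1+c_2g_2|\le1$ on the unit circle for every unit vector $(c_1,c_2)\in\mathbb C^2$. Hence $\|g_1\|^2+\|g_2\|^2\le1$, so $\|f_1\|^2+\|f_2\|^2\ge1$ and $\lambda_2\ge1/e^2$.

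For every $m$, we conclude that $\mathcal E_k\ge\prod_i\lambda_i\ge e^{-(2m-1)}$. The second bound follows from (17).

(b) Let $\Sigma_j(\rho)$ denote $\Sigma_j$ with a general weight $\rho$. By Lemma 1(b),

$$L(\rho)=\sum_{j=1}^k\log\Sigma_j(\rho)=\log\det(\rho I+T_{z^k}T_{z^k}^*),$$

which is convex in $\log\rho$. Differentiating (3) gives $\Sigma_j'(1)=\|a_j\|^2$. With $t=M\log k$, it follows that

$$\sum_{j=1}^k\frac{\|a_j\|^2}{\Sigma_j}=L'(1)\ge\frac{L(1)-L(e^{-5t})}{5t}.$$

Each term $\log\Sigma_j(1)-\log\Sigma_j(e^{-5t})$ is nonnegative. For $k/2\le j\le k$ and large $k$, (7) and Lemma 4(b) bound this term below by $\log M-Y_j$. Here $Y_j\ge0$ and $\mathbb EY_j\le C$, with $C$ independent of $M$. Fix $M$ sufficiently large. Markov's inequality gives, with probability at least $3/4$,

$$\sum_{j\le k}\|a_j\|^2/\Sigma_j\ge ck/\log k.$$

Next, $\Sigma_j$ is nondecreasing in $j$, and (7) gives $\mathbb E\Sigma_j\le Cj/\log j$ for $j\ge2$. Summing over dyadic indices yields $\mathbb E\max_{j\le k}(\Sigma_j/\sqrt j)\le C\sqrt k/\log k$. A second use of Markov's inequality shows that, with probability at least $1/2$,

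$$\sum_{j\le k}\sqrt j\,\|a_j\|^2/\Sigma_j^2\ge c\sqrt k.$$

By (17), $\sum_{j\le k}\sqrt j\,\mathbb E\|\tilde\theta_{j,j}\|^2\ge c\sqrt k$ for all large $k$. This rules out $\mathbb E\|\tilde\theta_{j,j}\|^2=o(1/j)$. ∎

## VI. Conclusions

For noise-free systems that start at rest and are driven by rationally filtered Gaussian noise of full rank, RLS with banded, uniformly conditioned regularization converges to the regularization-minimizing equivalent model uniformly over all orders $\hat n\ge n$. Uniformity has a definite cost. With $m\ge2$ inputs, and under the conditions of Theorem 1(iii), the coefficient error slows from $O(1/k)$ at a fixed order to the exact rate $k^{-1/(2m)}$ at orders of at least $k$.

For one input, the same conditions give the exact rate $(\log k)/k$ for the Lyapunov function. The coefficient error in this case is not completely settled. Its mean square is $O((\log k)/k)$, while the lower bound $c/k$ is proved only for the system (16) and along a subsequence.

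Non-Gaussian inputs, measurement noise, and orders below the true one are not covered by Theorem 1. It would also be useful to describe the transition between the fixed-order and order-uniform rates as $\hat n/k$ varies.

## Appendix

**Lemma A.1.** Let $k\ge2$, and let $v$ be a polynomial of degree less than $k$ with independent real standard Gaussian coefficients. Let $N(s)$ be its number of zeros in $|z|<s$, and let $\sigma(s)^2=\sum_{j<k}s^{2j}$. Then $\sigma(s)^2$ is comparable to $\min\{k,(1-s)^{-1}\}$ for $0\le s\le1$, and the following hold with absolute constants.

(a) $\mathbb E\big|\log(|v(z)|/\sigma(|z|))\big|\le C$ for $|z|\le1$, and $\mathbb E\|v\|_\infty^2\le k^2$.

(b) $\mathbb EN(s)\le C/(1-s)$ for $0<s<1$.

(c) $\mathbb E\oint_s|v|^{-4/3}\le C\sigma(s)^{-4/3}$ for $1/2\le s\le1$.

*Proof.* The estimate for $\sigma$ follows by summing the geometric series.

(a) We have $\mathbb E|v(z)|^2=\sigma(|z|)^2$, and the real or the imaginary part of $v(z)$ is a centered Gaussian with at least half this variance. These two facts bound the positive and negative parts of the logarithm, respectively. The second claim follows from $\|v\|_\infty^2\le k\|v\|^2$.

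(b) Let $s'=(1+s)/2$. Jensen's formula gives

$$N(s)\log(s'/s)\le\oint_{s'}\log|v|-\oint_s\log|v|.$$

The right side has bounded expectation by (a), since $\sigma(s')\le C\sigma(s)$. Also, $\log(s'/s)\ge(1-s)/2$.

(c) Let $\lambda_+\ge\lambda_-$ be the covariance eigenvalues of $v(se^{i\vartheta})$, viewed as a vector in $\mathbb R^2$. Then $\lambda_+\ge\sigma(s)^2/2$. The variance in any direction has the form $\sum_{j<k}s^{2j}\cos^2(j\vartheta+\varphi)$. Pairing consecutive terms and using $\cos^2x+\cos^2(x+\vartheta)\ge\frac12\sin^2\vartheta$ gives $\lambda_-\ge c\,\sigma(s)^2\sin^2\vartheta$.

For independent standard Gaussians $\gamma_1,\gamma_2$, the variable $|v|^2$ has the distribution of

$$\lambda_+\gamma_1^2+\lambda_-\gamma_2^2\ge2\sqrt{\lambda_+\lambda_-}\,|\gamma_1\gamma_2|.$$

Thus $\mathbb E|v|^{-4/3}\le C\sigma(s)^{-4/3}|\sin\vartheta|^{-2/3}$, which is integrable in $\vartheta$. ∎

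**Lemma A.2.** Let $0<r<r'$, and let $\mathcal O$ be the space of functions analytic in $|z|<r'$. Let $\ell$ be a nonzero linear functional on $\mathcal O^{1\times m}$ with $|\ell(f)|\le C\|f\|_{(r)}$. Then there is a point $\zeta$ with $|\zeta|\le r$ that has the following property. For each $M$, there exists $c>0$ such that every $a\in\mathcal O^{m\times m}$ with $a(\zeta)=I$ and $|a|\le M$ has a row $f$ with $|\ell(z^jf)|\ge c$ for some $j\ge0$.

*Proof.* Consider the ideal

$$\mathcal I=\{h\in\mathcal O:\ell(hf)=0\text{ for all }f\in\mathcal O^{1\times m}\}.$$

We claim that its elements have a common zero $\zeta$ in $|z|\le r$. Suppose not. Choose a nonzero $h_1\in\mathcal I$, and then $h_2\in\mathcal I$ that vanishes at none of the finitely many zeros of $h_1$ in $|z|\le r$. Hermite interpolation gives a polynomial $c_2$ such that $c_1=(1-c_2h_2)/h_1$ is analytic on $|z|\le r$. Approximating $c_1$ by its Taylor polynomials in the identity $f=c_1h_1f+c_2h_2f$ gives $\ell(f)=0$ for all $f$. This is a contradiction.

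Now suppose that the stated property fails for some $M$. Montel's theorem gives $a\in\mathcal O^{m\times m}$ with $a(\zeta)=I$ such that $\ell(z^jf)=0$ for every row $f$ of $a$ and every $j\ge0$. Then $\ell(ga)=0$ for all $g\in\mathcal O^{1\times m}$. Taking $g=f'\operatorname{adj}a$, with $f'$ an arbitrary row, shows that $\det a\in\mathcal I$. This contradicts $\det a(\zeta)=1$. ∎
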